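# Open-ended excitation of control-affine systems and Gegenbauer multisines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bilinear EDMD with flexible sampling fits an affine function of the input near each of many target states. Optimal inputs for this regression are known when the number $N$ of samples is fixed beforehand. We determine what is lost when one input sequence has to serve every $N$, for $m\ge2$ inputs confined to a Euclidean ball of radius $r$. For all large $N$, a sequence can trail the optimal fixed-size information matrix by at most $a$ samples for the drift and $b$ samples for the input map if and only if
$$\frac1{2a+1}+\frac m{2b+1}\le1 .$$
Equality is attained, after a finite start-up, by multisines whose frequencies are given by the zeros of a Gegenbauer polynomial. Every sequence attaining equality has these frequencies asymptotically. For every $r$, we also find the optimal asymptotic loss in the smallest singular value. For $m\ge4$ and $r^2=m$, the best E-efficiency that can be guaranteed for all $N\ge m+1$ is exactly $(2m+2)/(3m+2)$.

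## 1. Introduction

A data-driven model is only as reliable as the experiment behind it. For linear systems, this has led from rank conditions to quantitative notions of excitation [1], and to online experiments that stop once the data are good enough [2, 3]. For control-affine systems, the issue arises in extended dynamic mode decomposition (EDMD) with flexible sampling [4]. Its error bounds contain the smallest singular values of local input-data matrices.

Schmitz et al. [5] bound these singular values from above for norm-constrained inputs. They show that the bound is attained by the regular simplex and, more generally, by balanced tight frames [6]. These designs need the number of samples in advance. For sequential data collection, [5] gives a lower bound in terms of subspace angles and a rule for completing $m$ given inputs by one more. In this article, we ask how close to the fixed-size optimum a single input sequence can stay if the experiment may be stopped at any time.

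Classical design theory gives partial answers. Sequential constructions converge to an optimal design [7], and efficient rounding produces nested designs on a given support [8], a problem akin to chairman assignment [9]. On the simplex, rounding amounts to running through the vertices repeatedly, which wastes up to $m$ samples. Near-optimal selection for general design sets [10] assumes a fixed budget. The recent scheme of [3] for linear systems reaches any prescribed singular value, but does so by raising the amplitude. We are not aware of earlier sharp results for all stopping times under a fixed norm constraint.

In Section 2, we measure the loss by two lags, one for the drift and one for the input map. In Section 3.1, we determine all pairs of lags that are attainable for large $N$ and identify the extremal sequences. Lowering one optimal lag always raises the other, and some optimal pairs cannot be reached with finitely many input values. Section 3.2 treats the smallest singular value at every amplitude. There, repeating the simplex turns out to lose at least twice as much as necessary. In Section 3.3, we remove the start-up phase for $m\ge4$ and $r^2\le m$, with optimal constants if $r^2=m$. Sections 4 and 5 contain the consequences for flexible sampling and two examples. The classical ideas behind the proofs are credited where they enter.

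**Notation.** The eigenvalues of a Hermitian matrix are $\lambda_1\le\lambda_2\le\dots$, and $A\succeq B$ means that $A-B$ is positive semidefinite. We write $\mathbf 1$ for a vector of ones, $e_k$ for the canonical basis vectors, and $P_X$ for the orthogonal projection onto $X$. We use the interlacing inequality $\lambda_j(A+B)\le\lambda_{j+k}(A)$, valid for Hermitian $A,B$ with $\operatorname{rank}B\le k$.

## 2. Motivation and problem formulation

### 2.1. Flexible sampling in bilinear EDMD

In [4, 5], samples of a control-affine map are grouped into clusters. Those near a target state $x$ satisfy
$$y_j=g_0(x)+G(x)u_j+\varepsilon_j,\qquad j=0,\dots,N-1,$$
and $[\,g_0(x)\ \ G(x)\,]$ is estimated by least squares. If
$$V_N=\begin{bmatrix}1&\cdots&1\\u_0&\cdots&u_{N-1}\end{bmatrix}\in\mathbb R^{(m+1)\times N}$$
has full row rank, the estimation error is $[\,\varepsilon_0\ \cdots\ \varepsilon_{N-1}\,]V_N^\dagger$. For disturbances of bounded total energy, its worst case is proportional to $1/\sigma_{\min}(V_N)$. For centered, uncorrelated disturbances of unit variance, each of its rows has covariance $(V_NV_N^\top)^{-1}$.

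If the data come from trajectories, $N$ counts the visits to the cluster. It is then unknown when the inputs are chosen.

### 2.2. Problem formulation: excitation at every stopping time

Throughout, $m\ge2$, $r>0$, and $\rho:=r^2/m$. A sequence $(u_j)_{j\ge0}$ in $\mathbb R^m$ is *admissible* if $\|u_j\|\le r$ for all $j$. By [5, Proposition 2.1],
$$\sigma_{\min}^2(V_N)\le N\min\{1,\rho\}.\tag{1}$$
Equality holds if $V_NV_N^\top=N\operatorname{diag}(1,\rho I_m)$, that is, if the inputs form a spherical 2-design of radius $r$. Such designs exist for $N=m+1$ and for all $N\ge m+3$ [11]. We use them as the benchmark, and call the quotient of the two sides of (1) the *E-efficiency*.

> **Open-ended excitation problem.** Let $a,b\ge0$. An admissible sequence has *lag* $(a,b)$ if
> $$V_NV_N^\top\succeq\begin{bmatrix}N-a&0\\0&\rho(N-b)I_m\end{bmatrix}\tag{2}$$
> holds for all sufficiently large $N$. Which lags are attainable, and by which sequences?

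For uncorrelated disturbances as above and $N>\max\{a,b\}$, inequality (2) says that each component of the fitted value at $u$ has variance at most
$$\frac1{N-a}+\frac{\|u\|^2}{\rho(N-b)}\qquad\text{for all }u\in\mathbb R^m.$$
The benchmark design has this variance with $a=b=0$.

We normalize the inputs by $w_j:=u_j/\sqrt\rho$ and put $\eta_j:=m-\|w_j\|^2\ge0$ and $v_j:=(1,w_j)\in\mathbb R^{m+1}$. Further, let
$$s_N:=\sum_{j<N}w_j,\qquad T_N:=\sum_{j<N}w_jw_j^\top-(N-b)I_m,\qquad Z_N:=\begin{bmatrix}a&s_N^\top\\s_N&T_N\end{bmatrix}.$$
Then (2) is equivalent to $Z_N\succeq0$, and
$$Z_{N+1}=Z_N+v_Nv_N^\top-I,\qquad \operatorname{tr}T_N=mb-\sum_{j<N}\eta_j.\tag{3}$$

## 3. On open-ended excitation

### 3.1. A necessary and sufficient condition on the lags

The necessary condition comes from a weighted variant of the frame potential [12]. For $c\ge0$, let
$$\Phi_N(c):=\|T_N\|_F^2+2c\|s_N\|^2 .$$
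Expanding the squares shows that $\Phi_{N+1}(c)-\Phi_N(c)$ equals
$$2\big(w_N^\top T_Nw_N+2c\,s_N^\top w_N\big)-2\operatorname{tr}T_N+\|w_N\|^4+2(c-1)\|w_N\|^2+m .$$
With $\operatorname{tr}T_N\le mb$ and $\|w_N\|^2=m-\eta_N$, every admissible sequence therefore satisfies
$$\Phi_{N+1}(c)-\Phi_N(c)\ge2\big(w_N^\top T_Nw_N+2c\,s_N^\top w_N\big)+m(m-1+2c-2b)-2(m+c)\eta_N.\tag{4}$$

**Lemma 3.1 (Necessary condition).** *If an admissible sequence has lag $(a,b)$, then*
$$\frac1{2a+1}+\frac m{2b+1}\le1.\tag{LAG}$$
*If equality holds, then $\|w_N\|^2\to m$ and $Z_N\xi_N\to0$, where $\xi_N:=(c,w_N)$ and $c:=\frac{2b+1}{2a+1}$.*

*Proof.* For large $N$ we have $Z_N\succeq0$ and $\operatorname{tr}Z_N\le a+mb$. Hence $Z_N$ and $\Phi_N(c)$ are bounded, and $\sum_j\eta_j<\infty$ by (3). Inequality (4) reads
$$\Phi_{N+1}(c)-\Phi_N(c)\ge2\,\xi_N^\top Z_N\xi_N+\kappa-2(m+c)\eta_N,$$
where
$$\kappa=(m+c)^2-m(2b+1)-c^2(2a+1)=(m+c)(2b+1)\Big(\frac1{2a+1}+\frac m{2b+1}-1\Big).$$
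Summing over $N$ gives $\kappa\le0$. If $\kappa=0$, it gives $\sum_N\xi_N^\top Z_N\xi_N<\infty$. The last claim follows, since $\|Z_N\xi_N\|^2\le\|Z_N\|_2\,\xi_N^\top Z_N\xi_N$ for large $N$. ∎

The pairs with equality in (LAG) are
$$a=\frac m{2c},\qquad b=\frac{m-1+c}2,\qquad c>0,\tag{5}$$
with $c$ as in Lemma 3.1. To attain them, let $C=C_m^{(c)}$ be the Gegenbauer polynomial of degree $m$. It solves
$$(1-\zeta^2)C''-(2c+1)\zeta\,C'+m(m+2c)C=0.\tag{6}$$
It has $m$ simple zeros in $(-1,1)$, which are symmetric about the origin and depend continuously on $c$ [13]. We write them as
$$\zeta_k=\cos(\theta_k/2),\qquad0<\theta_1<\dots<\theta_m<2\pi,$$
so that $\theta_{m+1-k}=2\pi-\theta_k$. The *Gegenbauer multisine* is
$$w_t^\star:=\sqrt2\,\big(\cos t\theta_1,\ \sin t\theta_1,\ \dots,\ \cos t\theta_{\lfloor m/2\rfloor},\ \sin t\theta_{\lfloor m/2\rfloor}\big),\qquad t=0,1,2,\dots,$$
extended by the entry $(-1)^t$ if $m$ is odd. It satisfies $\langle w_t^\star,w_{t+k}^\star\rangle=\sum_{j=1}^m\cos k\theta_j$, and in particular $\|w_t^\star\|^2=m$. Put $v_t^\star:=(1,w_t^\star)$.

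**Proposition 3.2 (Gegenbauer multisines).** *Let $a,b,c$ satisfy (5). There is a real symmetric matrix $Z^\star=\begin{bmatrix}a&s^\top\\s&T\end{bmatrix}$ with $\operatorname{tr}T=mb$ and $\|s\|\le m/2$ such that*
$$Z^\star+\sum_{j<t}\big(v_j^\star v_j^{\star\top}-I\big)\succeq0\qquad\text{for all }t\ge0.$$

*Proof.* Set $\theta_0:=0$, $z_k:=e^{i\theta_k}$, and $D:=\operatorname{diag}(z_0,\dots,z_m)$. Define a Hermitian matrix $H=(H_{kl})_{k,l=0}^m$ by $H_{00}=a$, $H_{kk}=b$ for $k\ge1$, and
$$H_{kl}=\frac1{z_k\bar z_l-1}=-\frac12-\frac i2\cot\frac{\theta_k-\theta_l}2\qquad(k\ne l).$$
Comparing entries gives $DHD^*=H+\mathbf 1\mathbf 1^*-I$. By induction,
$$D^tHD^{-t}=H+\sum_{j<t}\big((D^j\mathbf 1)(D^j\mathbf 1)^*-I\big).\tag{7}$$

*Step 1: $H\xi=0$ for $\xi=(c,1,\dots,1)$.* The real parts of the entries of $H\xi$ are $ac-m/2$ and $b-(m-1+c)/2$, which vanish by (5). The imaginary part of entry $0$ vanishes by the symmetry of the $\theta_k$. For the other entries, we need
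$$c\cot\frac{\theta_k}2+\sum_{l\ge1,\ l\ne k}\cot\frac{\theta_k-\theta_l}2=0.\tag{8}$$
By (6), the function $f(\varphi)=C(\cos\varphi)$ solves $f''+2c\cot\varphi\,f'+m(m+2c)f=0$. By parity, $e^{im\varphi}f(\varphi)$ is a polynomial of degree $m$ in $e^{2i\varphi}$, with roots $z_1,\dots,z_m$. Hence $f$ is a multiple of $\prod_{l=1}^m\sin(\varphi-\theta_l/2)$. Computing $f''/f'$ at $\theta_k/2$ from the product and from the differential equation yields (8).

*Step 2: $H\succeq0$.* Since $H+\mathbf 1\mathbf 1^*=DHD^*+I$, interlacing gives $\lambda_j(H)+1\le\lambda_{j+1}(H)$. So all eigenvalues of $H$ are simple. The finitely many sets $\{c>0:\lambda_j(H)=0\}$ are thus disjoint. They are closed in $(0,\infty)$ and cover it by Step 1, so one of them equals $(0,\infty)$.

It therefore suffices to consider $c=1$. Then $C$ is the Chebyshev polynomial of the second kind, $\theta_k=2\pi k/(m+1)$, and $H\mathbf 1=0$. The vectors $D^t\mathbf 1$, $0\le t\le m$, are orthogonal. Applying (7) to $D^t\mathbf 1$ gives $HD^t\mathbf 1=tD^t\mathbf 1$ for these $t$. Hence $\lambda_1(H)=0$.

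*Step 3: real form.* Consider the unitary map that replaces each pair $(y_k,y_{m+1-k})$, $1\le k\le m/2$, by
$$\Big(\frac{y_k+y_{m+1-k}}{\sqrt2},\ \frac{y_k-y_{m+1-k}}{\sqrt2\,i}\Big).$$
After reordering the coordinates $1,\dots,m$, this is a unitary matrix $Q$ that fixes coordinate $0$ and satisfies $QD^t\mathbf 1=v_t^\star$. Let $Z^\star$ be the entrywise real part of $QHQ^*$. Taking real parts preserves positive semidefiniteness, so (7) and Step 2 give the asserted inequality.

The upper left entry of $Z^\star$ is $a$, and its trace is $a+mb$. Finally, the symmetry of the zeros and (6) at $\zeta=1$ give
$$4\|s\|^2\le4\sum_{k=1}^m|H_{k0}|^2=\sum_{k=1}^m\frac1{1-\zeta_k^2}=\sum_{k=1}^m\frac1{1-\zeta_k}=\frac{C'(1)}{C(1)}=\frac{m(m+2c)}{2c+1}\le m^2.\qquad∎$$

**Remark 3.3 (Origin of the ingredients).** Equation (8) is Stieltjes' electrostatic description of the zeros, in its version on the circle [14]. The matrix $H$ is essentially a Lax matrix of the Sutherland system, and its rank-one relation with $D$ is that of Kazhdan, Kostant, and Sternberg [15]. Its spectrum for $c=1$ is due to Calogero and Perelomov [16]. The statement $H\succeq0$ is a weighted Hilbert-type inequality in the spirit of [17].

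It remains to steer $Z_N$ to $Z^\star$ with admissible inputs.

**Lemma 3.4 (Start-up).** *Let $\|s\|\le m/2$, and let $T\succeq0$ have trace $mb$. Let $N_0\ge2m+\max\{m,b\}$ be an integer with $N_0-m$ even. Then there are $w_0,\dots,w_{N_0-1}$ of norm $\sqrt m$ with $s_{N_0}=s$ and $T_{N_0}=T$.*

*Proof.* Let $X$ be a subspace of dimension $m-1$ orthogonal to $s$. Let $y_0,\dots,y_{m-1}$ be the vertices of a centered regular simplex in $X$ with $\|y_j\|^2=m-\|s\|^2/m^2$. The vectors $w_j:=s/m+y_j$ have norm $\sqrt m$ and sum $s$, and
$$A:=\sum_{j<m}w_jw_j^\top=\frac{ss^\top}m+\frac m{m-1}\|y_0\|^2P_X\preceq2mI.$$
Hence $B:=T+(N_0-b)I-A\succeq0$. Its trace is $2pm$, where $p:=(N_0-m)/2\ge m$. Write $B=2YY^\top$ with $Y\in\mathbb R^{m\times p}$.

Every real square matrix is orthogonally similar to one with constant diagonal [18, Corollary 3]. Applying this to $Y^\top Y$, we may assume that all columns of $Y$ have squared norm $m$. These columns and their negatives are the remaining $2p$ inputs. ∎

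We can now state the main result.

**Theorem 3.5 (Attainable lags).** *Let $m\ge2$, $r>0$, and $a,b\ge0$. An admissible sequence with lag $(a,b)$ exists if and only if (LAG) holds. In the equality case (5), the following hold.*

1. *For $N_0$ as in Lemma 3.4, there is an admissible sequence with $u_{N_0+t}=\sqrt\rho\,w_t^\star$ for all $t\ge0$ that satisfies (2) for all $N\ge N_0$.*
2. *Every admissible sequence with lag $(a,b)$ satisfies*
$$\lim_{N\to\infty}\langle u_N,u_{N+k}\rangle=\rho\sum_{j=1}^m\cos k\theta_j\qquad\text{for all }k\ge0.$$

*Proof.* Necessity is Lemma 3.1. Assertion 1 follows from Proposition 3.2, Lemma 3.4, and (3). If (LAG) is strict, then $a>0$, and we may lower $b$ until equality holds. This proves sufficiency.

For assertion 2, write $g(i,j):=\langle w_i,w_j\rangle$. By Lemma 3.1, $g(N,N)\to m$ and $\xi_{N+k}^\top(Z_{N+k}-Z_N)\xi_N\to0$. Inserting (3), we obtain for $k\ge1$
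$$(m+c-k)\,g(N,N+k)=kc^2-c(m+c)-\sum_{j=1}^{k-1}\big(c+g(N,N+j)\big)\big(c+g(N+j,N+k)\big)+o(1).$$
For $k\le m$, the factor on the left is positive. By induction, $g(N,N+k)$ converges for $k\le m$ to a number $\gamma_k$ that depends only on $m$, $c$, and $k$. The sequence from assertion 1 shows that $\gamma_k=\sum_{j=1}^m\cos k\theta_j=\sum_{j=1}^mz_j^k$.

The polynomial $p(z)=\prod_{j=1}^m(z-z_j)=\sum_{l=0}^mp_lz^l$ is real and monic, and
$$\Big\|\sum_{l=0}^mp_lw_{N+l}\Big\|^2\longrightarrow\sum_{j=1}^m|p(z_j)|^2=0.$$
Thus $\sum_lp_l\,g(N,N+k-m+l)\to0$ for $k>m$. The power sums $\sum_jz_j^k$ obey the same recursion, so the claim extends to all $k$ by induction. ∎

The necessary condition and assertion 2 hold for each individual sequence. They therefore also apply to every realization of a randomized or feedback strategy.

### 3.2. The smallest singular value at every amplitude

Let
$$R_N:=N\min\{1,\rho\}-\sigma_{\min}^2(V_N)$$
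denote the loss relative to (1). Its optimal size changes abruptly at $r^2=m$, where the two terms in (1) coincide.

**Theorem 3.6 (Optimal asymptotic loss).** *Let $m\ge2$. The following minima over all admissible sequences are attained.*

*(a) If $r^2<m$, then* $\displaystyle\min\,\limsup_{N\to\infty}N\Big(R_N-\rho\,\frac{m-1}2\Big)=\frac{r^2}{4(1-\rho)}$.

*(b) If $r^2=m$, then* $\displaystyle\min\,\limsup_{N\to\infty}R_N=\frac m2$.

*(c) If $r^2>m$, then* $\displaystyle\min\,\limsup_{N\to\infty}NR_N=\frac{r^2}{4(\rho-1)}$.

Part (b) is Theorem 3.5 with $a=b$. In the other two parts the lags depend on $N$. They are proved in the Appendix.

**Remark 3.7 (Repeating the simplex).** Run cyclically through a regular simplex of radius $r$, and let $j\in\{0,\dots,m\}$ be the number of inputs in the unfinished cycle.

- If $r^2<m$, take $j=m-1$ and a direction orthogonal to these $j$ inputs. This gives $R_N\ge\rho(m-1)$.
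- If $r^2=m$, the columns of a cycle are orthogonal. So $R_N=j$, which reaches $m$.
- If $r^2>m$, the sum of the inputs has squared norm $r^2j(m+1-j)/m$. Condition (12) in the Appendix then gives $\limsup NR_N\ge(m+2)\frac{r^2}{4(\rho-1)}$.

The optimal sequences thus reduce the worst asymptotic loss by a factor of at least $2$, $2$, and $m+2$, respectively.

### 3.3. Guarantees without a start-up phase

The regression can first be solved uniquely at $N=m+1$. For $r^2\le m$ and $m\ge4$, the lag $m/2$ can be kept from that moment on.

**Theorem 3.8 (All sample sizes).** *Let $m\ge4$ and $r^2\le m$. For each of the inequalities*
$$\text{(i)}\quad\sigma_{\min}^2(V_N)\ge\rho\Big(N-\frac m2\Big),\qquad\qquad\text{(ii)}\quad\sigma_{\min}^2(V_N)\ge\frac{2m+2}{3m+2}\,\rho N,$$
*there is an admissible sequence that satisfies it for all $N\ge m+1$. After its first $m+1$ terms, the sequence runs cyclically through a regular simplex.*

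*If $r^2=m$, both constants are optimal. If $r^2<m$, they cannot be improved beyond $\frac{m-1}2$ and $\frac{2m+2}{3m+1}$, respectively.*

The first $m+1$ inputs are chosen so that the eigenvalues of the normalized information matrix form an arithmetic progression. Each later input lifts the lowest eigenvalue to the top. Prescribing the spectra of partial sums is the idea of eigensteps [19]. The additional difficulty here is the row of ones in $V_N$, which is handled by the following lemma.

**Lemma 3.9.** *Let $d\ge5$, $p=\lfloor d/2\rfloor$, and $0<\delta_1\le\dots\le\delta_p\le\frac12$. Let $\Delta\in\mathbb R^{d\times d}$ be diagonal with entries $\pm\delta_1,\dots,\pm\delta_p$ and, if $d$ is odd, one entry $0$. Then there are unit vectors $y_1,\dots,y_d$ with $\langle y_i,\mathbf 1\rangle=1$ and $\sum_iy_iy_i^\top=I+\Delta$.*

The lemma amounts to annihilating the diagonals of two traceless real symmetric matrices by one orthogonal transformation. For general pairs this can be done up to two diagonal entries, but not always completely [18, Proposition 5 and Remark 6]. Our proof, given in the Appendix, uses the symmetry of the spectrum.

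*Proof of Theorem 3.8.* Let $M_N:=\sum_{j<N}v_jv_j^\top$. As $\rho\le1$, we have $\sigma_{\min}^2(V_N)\ge\rho\,\lambda_1(M_N)$.

Let $\pi_0,\dots,\pi_m$ be the vertices of a centered regular simplex of radius $\sqrt m$. The vectors $(1,\pi_k)$ are orthogonal and have squared norm $m+1$. For $0<\tau\le\frac1{m+1}$, apply Lemma 3.9 with $d=m+1$ and
$$I+\Delta=\operatorname{diag}(d_0,\dots,d_m),\qquad d_k:=1+\tau\Big(k-\frac m2\Big).$$
The vectors $\sum_{k=0}^m(y_i)_k\,(1,\pi_k)$ have first entry $1$ and squared norm $m+1$. We take them as $v_0,\dots,v_m$ and continue with $(1,\pi_0),\dots,(1,\pi_m)$ cyclically.

Write $N=(q+1)(m+1)+j$ with $q\ge0$ and $0\le j\le m$. The eigenvalues of $M_N$ are $(m+1)(d_k+q+1)$ for $k<j$ and $(m+1)(d_k+q)$ for $k\ge j$. Since $d_m\le d_0+1$,
$$\lambda_1(M_N)=(m+1)(d_j+q).$$
For $\tau=\frac1{m+1}$, this equals $N-\frac m2$, which gives (i). For $\tau=\frac2{3m+2}$, it equals $\frac{2m+2}{3m+2}(m+1+j)+q(m+1)$, which gives (ii).

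Conversely, consider any admissible sequence. Interlacing gives $\sigma_{\min}^2(V_{m+1+k})\le\lambda_{k+1}(V_{m+1}V_{m+1}^\top)$ for $0\le k\le m$. For $k<m$, the same bound holds with the lower right $m\times m$ block of $V_{m+1}V_{m+1}^\top$. Summing and estimating the traces, we find
$$\sum_{k=0}^m\sigma_{\min}^2(V_{m+1+k})\le(m+1)(1+r^2),\qquad\sum_{k=0}^{m-1}\sigma_{\min}^2(V_{m+1+k})\le(m+1)r^2.\tag{9}$$
The average of $m+1+k$ is $\frac{3m+2}2$ in the first sum and $\frac{3m+1}2$ in the second. Hence the first inequality gives the claims for $r^2=m$, and the second gives those for $r^2<m$. ∎

Theorem 3.8 does not cover $m=2$ and $m=3$. In these cases, Theorem 3.5 with $c=1$ still gives (i) for all $N\ge3m$.

## 4. Error bounds for flexible sampling with unknown cluster sizes

To use these sequences in bilinear EDMD, keep one counter per cluster and apply $u_j$ at the $(j+1)$st visit. The resulting bounds hold however the visits are distributed among the clusters.

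**Corollary 4.1.** *Let $m\ge4$ and $r^2\le m$, and use the sequence of Theorem 3.8(ii) in every cluster. Suppose that the cluster of $x_i$ receives $N_i\ge m+1$ samples with disturbances of norm at most $r_\varepsilon$. Then its data matrix and least-squares estimate satisfy*
$$\|V_{N_i}^\dagger\|_2\le\frac1r\sqrt{\frac{3m+2}{2m+2}\cdot\frac m{N_i}},\qquad\big\|[\,g_0(x_i)\ \ G(x_i)\,]-[\,\hat g_0\ \ \widehat G\,]\big\|_2\le\sqrt{\frac{3m+2}{2m+2}}\cdot\frac{r_\varepsilon\sqrt m}r .$$

*Proof.* The first bound is Theorem 3.8(ii). The second follows because the disturbance matrix has norm at most $r_\varepsilon\sqrt{N_i}$. ∎

The first bound controls the factor $\max_i\|V_i^\dagger\|$ in the kernel EDMD estimate of [5, Section 4.2]. By (1), knowing $N_i$ in advance improves it by a factor of less than $\sqrt{3/2}$.

Our impossibility results concern the matrix of all collected samples. If the disturbances are only bounded pointwise, one may also discard samples, and these results do not constrain such estimators.

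## 5. Examples

### 5.1. Two inputs

Let $m=2$, as for the wheeled robot in [5]. Since $C_2^{(c)}$ is a multiple of $2(c+1)\zeta^2-1$ and $c=1/a$, the optimal input has norm $r$ and turns by a constant angle $\theta$ after the start-up, where
$$\cos\theta=-\frac1{1+a},\qquad b=\frac12+\frac1{2a}.$$
Every angle strictly between $90^\circ$ and $180^\circ$ is optimal for exactly one pair of lags. The simplex angle $120^\circ$ belongs to $a=b=1$.

For $(a,b)=(2,\frac34)$ we get $\cos\theta=-\frac13$, so $\theta/\pi$ is irrational. The limits in Theorem 3.5 then take infinitely many values. Hence no sequence with finitely many input values has this lag.

### 5.2. Six inputs

Let $m=6$, as for a fully actuated rigid body, and let $r^2=6$. The values of $\sigma_{\min}^2(V_N)$ follow from the proof of Theorem 3.8.

| $N$, equal to the bound (1) | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 |
|---|---|---|---|---|---|---|---|---|
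| repeated simplex | 7 | 7 | 7 | 7 | 7 | 7 | 7 | 14 |
| Theorem 3.8(i) | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
| Theorem 3.8(ii) | 4.9 | 5.6 | 6.3 | 7 | 7.7 | 8.4 | 9.1 | 11.9 |

For each sequence, the first seven entries sum to $49$, the most that (9) allows. Sequence (i) lowers the worst loss from $6$ to $3$. Sequence (ii) raises the worst efficiency from $7/13$ to $7/10$.

## 6. Conclusions

For $m\ge2$ norm-bounded inputs, the long-run cost of not knowing the sample size is described exactly by (LAG). Its boundary is attained by Gegenbauer multisines, and their frequencies are forced. The regular simplex is the member $c=1$ of this family, but it is optimal only after a suitable start-up. We also determined the optimal asymptotic loss in the smallest singular value at every amplitude.

The best efficiency over all $N\ge m+1$ was found exactly for $m\ge4$ and $r^2=m$, and up to the factor $\frac{3m+2}{3m+1}$ for $m\ge4$ and $r^2<m$. We have not determined it for $m\le3$ or for $r^2>m$.

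## 7. Appendix

We first prove Lemma 3.9 and then the remaining parts of Theorem 3.6.

### Proof of Lemma 3.9

Let $q:=(I+\Delta)^{1/2}\mathbf 1$, so that $\|q\|^2=d$. It suffices to find an orthonormal basis with
$$o_i^\top\Delta o_i=0,\qquad\langle o_i,q\rangle=1,\qquad i=1,\dots,d,\tag{10}$$
for then $y_i:=(I+\Delta)^{1/2}o_i$ has the required properties.

Call a subspace $X$ *good* if $\langle\Delta x,x'\rangle=0$ for all $x,x'\in X$ and $\|P_Xq\|^2=\dim X$. A good subspace has an orthonormal basis satisfying (10): take the image of the canonical basis under an isometry $\mathbb R^{\dim X}\to X$ that maps $\mathbf 1$ to $P_Xq$. We shall split $\mathbb R^d$ into orthogonal good subspaces.

Let $e_j^\pm$ be the canonical basis vectors belonging to $\pm\delta_j$. Put $f_j^\pm:=(e_j^+\pm e_j^-)/\sqrt2$ and $\mu_j:=(1-\delta_j^2)^{1/2}$. Then
$$\Delta f_j^\pm=\delta_jf_j^\mp,\qquad\langle q,f_j^\pm\rangle=\sqrt{1\pm\mu_j}.$$
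The $p$-dimensional spaces
$$E:=\operatorname{span}\{f_1^+,f_2^-,f_3^+,\dots\},\qquad F:=\operatorname{span}\{f_1^-,f_2^+,f_3^-,\dots\}$$
are orthogonal, and $\Delta$ maps each of them bijectively onto the other. Moreover, $\|P_Eq\|^2=p+\omega$ with $\omega:=\mu_1-\mu_2+\mu_3-\cdots$. Since $1\ge\mu_1\ge\mu_2\ge\dots\ge0$, we have $\omega\in[0,1]$. It remains to remove this excess $\omega$.

*Odd $d$.* Let $z$ be the canonical basis vector in $\ker\Delta$, so that $\langle q,z\rangle=1$. As $p\ge2$, there is a unit vector $o\in E$ with $\langle q,o\rangle=1$. Let $g\in F$ be a unit vector with $\Delta g\in\mathbb Ro$. Set
$$L:=\mathbb Ro,\qquad E':=E\cap\{o\}^\perp,\qquad F':=F\cap\{g\}^\perp .$$

*Even $d$.* Here $p\ge3$. For $t\in[0,\pi/4]$, let $z:=\cos t\,f_1^++\sin t\,f_2^-\in E$ and $o':=\Delta z/\|\Delta z\|\in F$. For all such $t$,
$$\langle q,z\rangle^2\ge1+\mu_1\cos^2t-\mu_2\sin^2t\ge1.$$
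The number $\langle q,o'\rangle$ is nonnegative and equals $\sqrt{1-\mu_1}\le1$ at $t=0$. At $t=\pi/4$,
$$\langle q,o'\rangle^2\ge1+\frac{\delta_2^2\mu_2-\delta_1^2\mu_1}{\delta_1^2+\delta_2^2}\ge1,$$
because $\delta^2\sqrt{1-\delta^2}$ increases on $[0,\frac12]$. Fix $t$ with $\langle q,o'\rangle=1$.

The space $E\cap\{z\}^\perp$ has dimension at least $2$ and contains $f_3^+$, for which $\langle q,f_3^+\rangle\ge1$. So it contains a unit vector $o$ with $\langle q,o\rangle=1$. Let $g\in F$ be a unit vector with $\Delta g\in\mathbb Ro$. Then $g\perp o'$, since $\langle g,\Delta z\rangle=\langle\Delta g,z\rangle=0$. Set
$$L:=\mathbb Ro\oplus\mathbb Ro',\qquad E':=E\cap\{o,z\}^\perp,\qquad F':=F\cap\{o',g\}^\perp .$$

*Both cases.* With $\Pi:=\operatorname{span}\{z,g\}$, we have the orthogonal decomposition $\mathbb R^d=L\oplus E'\oplus F'\oplus\Pi$. The space $L$ is an orthogonal sum of good lines, $\Delta\Pi\subset L$, and
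$$\|P_{E'}q\|^2+\langle q,z\rangle^2=\dim E'+1+\omega,\qquad\langle q,z\rangle^2\ge1\ge\omega\ge0 .$$
Rotate $z,g$ to an orthonormal basis $z',g'$ of $\Pi$ with $\langle q,z'\rangle^2=\langle q,z\rangle^2-\omega$. Since $\Delta\Pi\subset L$, the bilinear form of $\Delta$ vanishes on $E'\oplus\mathbb Rz'$ and on $F'\oplus\mathbb Rg'$. The first of these spaces is good by the choice of $z'$. The second is then good because $\|q\|^2=d$. ∎

### Proof of Theorem 3.6(a)

Let $\rho<1$ and $\beta^*:=\frac m{4(1-\rho)}$. Define $T_N$ with $b=\frac{m-1}2$. For $\beta>0$, the inequality $R_N\le\rho(b+\beta/N)$ is equivalent to
$$\begin{bmatrix}a_N&s_N^\top\\s_N&T_N+\frac\beta NI\end{bmatrix}\succeq0,\qquad a_N:=N-\rho\Big(N-b-\frac\beta N\Big)=(1-\rho)N+O(1).\tag{11}$$
We construct one sequence that eventually satisfies (11) for each $\beta>\beta^*$, and show that no sequence does so for $\beta<\beta^*$. As $\rho\beta^*=\frac{r^2}{4(1-\rho)}$, this proves (a).

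*Construction.* Use Lemma 3.4 to reach $s=-\frac{\sqrt m}2\mathbf 1$ and $T=\operatorname{diag}(0,1,\dots,m-1)$. Then repeat the normalized inputs
$$\sqrt m\,e_1,\ \dots,\ \sqrt m\,e_m,\ -\sqrt m\,e_1,\ \dots,\ -\sqrt m\,e_m .$$
From then on, $s_N$ has entries $\pm\sqrt m/2$, and $T_N$ is diagonal with entries $0,\dots,m-1$ in some order. By the Schur complement, (11) reads
$$a_N\ge\frac m4\sum_{j=0}^{m-1}\frac1{j+\beta/N}=\frac{mN}{4\beta}+O(1).$$
This holds for large $N$ if $\beta>\beta^*$.

*Lower bound.* Suppose that (11) holds for all large $N$. For such an $N$, choose an orthonormal basis $f_{m-1},\dots,f_0$ of $\mathbb R^m$, in this order, with $f_k\perp w_N,\dots,w_{N+k-1}$. The numbers
$$t_k:=f_k^\top\Big(T_{N+k}+\frac\beta{N+k}I\Big)f_k=f_k^\top T_Nf_k-k+\frac\beta{N+k}$$
are nonnegative. By (3) and $\sum_{k<m}k=mb$,
$$\sum_{k<m}t_k\le\frac{m\beta}N-\sum_{j<N}\eta_j .$$
Letting $N\to\infty$ shows that all $\eta_j$ vanish. Moreover, (11) gives
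$$(f_k^\top s_N)^2=(f_k^\top s_{N+k})^2\le a_{N+k}\,t_k=O(1),$$
so $s_N$ is bounded. The matrices $T_N$ are bounded as well, since $T_N\succeq-\frac\beta NI$ and $\operatorname{tr}T_N=mb$.

Now let $c_N:=2\beta^*/N$. Testing (11) with $(c_N,w_N)$ gives
$$w_N^\top T_Nw_N+2c_Ns_N^\top w_N\ge-c_N^2a_N-\frac{m\beta}N .$$
Since $s_N$ is bounded, $\Phi_{N+1}(c_{N+1})-\Phi_{N+1}(c_N)=O(N^{-2})$. Hence (4) yields
$$\Phi_{N+1}(c_{N+1})-\Phi_N(c_N)\ge2mc_N-2c_N^2a_N-\frac{2m\beta}N+O(N^{-2})=\frac{2m(\beta^*-\beta)}N+O(N^{-2}).$$
The sequence $\Phi_N(c_N)$ is bounded and the harmonic series diverges. Therefore $\beta\ge\beta^*$. ∎

### Proof of Theorem 3.6(c)

Let $\rho>1$ and $\beta^*:=\frac{r^2}{4(\rho-1)}$. Put $p_N:=\sum_{j<N}u_j$ and $S_N:=\sum_{j<N}u_ju_j^\top$. For $\beta>0$, the Schur complement shows that $R_N\le\beta/N$ is equivalent to
$$p_Np_N^\top\preceq\frac\beta N\Big(S_N-\Big(N-\frac\beta N\Big)I\Big).\tag{12}$$

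*Construction.* For $N\ge1$, let $k(N)\in\{1,\dots,m\}$ be congruent to $\lfloor\sqrt N\rfloor$ modulo $m$. Prescribe $p_N:=(-1)^N\frac r2e_{k(N)}$ and $p_0:=0$. The inputs $u_N=p_{N+1}-p_N$ are admissible.

All but $O(\sqrt N)$ of the first $N$ inputs satisfy $u_j=\pm re_{k(j)}$. The runs on which $k(j)$ is constant have lengths $3,5,7,\dots$, so each index occurs $N/m+O(\sqrt N)$ times. Thus $S_N=\rho NI+O(\sqrt N)$, and the right-hand side of (12) tends to $\beta(\rho-1)I$. Since $\|p_N\|^2=r^2/4$, condition (12) holds for large $N$ whenever $\beta>\beta^*$.

*Lower bound.* Suppose that (12) holds for all large $N$. Fix $K\ge1$ and let $A_N:=S_N-(N-K-1)I$. For large $N$, condition (12) implies
$$A_N\succeq KI,\qquad p_N^\top A_N^{-1}p_N\le\frac\beta N .$$
Furthermore, $A_{N+1}=A_N+u_Nu_N^\top-I\preceq(1+r^2/K)A_N$. As $u_N=p_{N+1}-p_N$, it follows that
$$u_N^\top A_N^{-1}u_N\le2p_{N+1}^\top A_N^{-1}p_{N+1}+2p_N^\top A_N^{-1}p_N\le\frac{m\gamma}N,\qquad\gamma:=\frac{4\beta}m\Big(1+\frac{r^2}K\Big).$$

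Let $h_N:=\frac1m\log\det A_N\ge0$ and $\chi_N:=e^{h_N}/N$. Concavity of $\log\det$ and the inequality of arithmetic and geometric means give
$$h_{N+1}-h_N\le\frac{u_N^\top A_N^{-1}u_N-\operatorname{tr}A_N^{-1}}m\le\frac{\gamma-1/\chi_N}N,\qquad\chi_N\le\frac{\operatorname{tr}A_N}{mN}\le\rho-1+\frac{K+1}N .$$

Assume that $\gamma<1+\frac1{\rho-1}$. Then $h_{N+1}-h_N\le(1-\epsilon)/N$ for some $\epsilon>0$ and all large $N$, so $\chi_N\to0$. The same estimate now gives $h_{N+1}-h_N\le-1/N$ for large $N$, which contradicts $h_N\ge0$. Hence $\gamma\ge\frac\rho{\rho-1}$, and letting $K\to\infty$ yields $\beta\ge\beta^*$. ∎
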